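\documentclass{article}
\usepackage{amsfonts,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Risk aversion waves: non-homothetic robust forward performance processes in stochastic factor models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study forward investment under drift ambiguity in an incomplete market with a dissipative factor, a bounded market price of risk and a compact convex portfolio constraint. We classify the positive robust forward performance processes that are stationary relative to a growing benchmark, log-Lipschitz in the factor, and regularly varying at zero and infinite wealth with indices $\delta_-,\delta_+\in(0,1)$. Let $\lambda(\delta)$ be the ergodic growth rate of the power process with exponent $\delta$. For $\delta_-\neq\delta_+$, such a process exists if and only if $\lambda$ satisfies Oleinik's strict chord condition between the two indices. It is a travelling wave in log-wealth with the Rankine--Hugoniot speed, and it is unique up to the units of wealth and utility. We show that ambiguity can make $\lambda$ non-convex. This produces time-consistent investors who are more risk averse when rich than when poor, which is impossible in this class without ambiguity. Finally, for terminal utilities with matching tails and elasticity bounds, we obtain these processes and their optimal portfolios as long-horizon limits of the classical robust problem.
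\end{abstract}

\section{Introduction}

The purpose of this paper is to determine how the risk aversion of a time-consistent, ambiguity-averse investor with stationary preferences can depend on her wealth. We work with forward performance processes, which were introduced by Musiela and Zariphopoulou and by Henderson and Hobson (see \cite{MZ,HH}). These are dynamic utilities whose optimal portfolio does not depend on the horizon. Their robust version is due to K\"allblad, Ob{\l}\'oj and Zariphopoulou \cite{KOZ}.

In a market driven by a stochastic factor $V$, one looks for forward processes that are deterministic functions of wealth, factor and time. Such a function solves an equation that is fully nonlinear, degenerate and posed in the wrong direction of time. Liang and Zariphopoulou \cite{LZ} found homothetic solutions by means of ergodic BSDE. Li, Li and Liang \cite{LLL} combined this method with a stochastic differential game and obtained the power robust forward processes
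\begin{equation}\label{power}
U(x,t)=x^{\delta}e^{\varphi_\delta(V_t)-\lambda(\delta)t},\qquad \delta\in(0,1).
\end{equation}
The constant $\lambda(\delta)$ is the long-run growth rate of robust power utility, studied earlier by Knispel \cite{Kn}. Chong and Liang \cite{CL} have since treated power preferences with consumption and volatility uncertainty.

Much less is known when relative risk aversion is not constant. Exact solutions are available where the equation can be linearized and a theorem of Widder type applies, namely for time-monotone processes \cite{MZ} and in complete markets \cite{NT}. For incomplete factor markets, the representations in \cite{NT,ASS} are homothetic, and \cite{SSZ} gives asymptotic expansions. The non-homothetic processes of \cite{EM,AS} are built from a prescribed portfolio or volatility, and are in general not functions of the factor.

We consider processes of the form
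\begin{equation}\label{stat}
U(x,t)=e^{-\mu t}\,\Phi(xe^{-ct},V_t),\qquad c>0 .
\end{equation}
Here the investor measures wealth against a benchmark growing at rate $c$, discounts at rate $\mu$, and otherwise has the same preferences at all dates. The processes \eqref{power} have this form. We assume that $\Phi$ is positive, log-Lipschitz in the factor, and regularly varying in wealth, with index $\delta_-\in(0,1)$ at zero and $\delta_+\in(0,1)$ at infinity. The market is that of \cite{LLL} with a compact portfolio constraint. We do not need their lower bound on the rate of mean reversion.

Our main result, Theorem \ref{main}, shows that the curve $\delta\mapsto\lambda(\delta)$ determines which processes of this kind exist. One with indices $\delta_\pm$ exists if and only if the line $c\delta+\mu$ meets the graph of $\lambda$ at $\delta_-$ and $\delta_+$, and
\[
(\delta_--\delta_+)\big(\lambda(\delta)-c\delta-\mu\big)>0\quad\text{for all $\delta$ strictly between $\delta_-$ and $\delta_+$.}
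\]
It is then unique up to the units of wealth and utility. These are the Rankine--Hugoniot and Oleinik conditions \cite{O} for a shock in a scalar conservation law. Thus risk aversion travels through log-wealth as a shock wave, and the ergodic constant of \cite{LLL} is its flux. No smoothness of $\lambda$ and no transversality is required. To our knowledge, no non-homothetic forward process in factor form was previously known in this model for general coefficients.

The second contribution is a new effect of ambiguity. For time-monotone processes, Widder's theorem makes the inverse marginal utility a mixture of powers. Relative risk aversion therefore cannot increase with wealth (see \cite{MZ,GZ}). The same asymmetry holds for \eqref{stat} when there is no ambiguity, or when the market price of risk is constant, because $\lambda$ is then convex and so $\delta_-\le\delta_+$. We give an explicit market in which ambiguity about the factor makes $\lambda$ non-convex. It supports time-consistent preferences with $\delta_->\delta_+$, that is, with more risk aversion at high wealth than at low wealth.

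Third, we show that the processes \eqref{stat} are long-horizon limits of classical robust problems whose terminal utilities have the same tails and elasticity bounds. The optimal portfolios converge on bounded time intervals. For power utility, the convergence of strategies was left open in \cite{LLL}.

The closest mathematical results are those of Dalibard \cite{D} and Dalibard and Kang \cite{DK}. They construct viscous shocks for uniformly parabolic conservation laws with periodic flux, under Oleinik's condition on the homogenized flux. Jennings \cite{J} treated monotone difference schemes. Our equation is not in conservation form, its factor domain is unbounded, and its controlled diffusion has $d+1$ states but only $d$ noises. We therefore work directly with the order-preserving semigroup of value functions, in the spirit of Weinberger \cite{W}. We use Perron's method and the sliding idea of \cite{BN}. Ellipticity is replaced by two financial facts: wealth can always fall behind the benchmark, and along a wave the optimal wealth of a rich investor can also gain on it.

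Section 2 presents the model and the semigroup. Section 3 treats power processes, and Section 4 proves a maximum principle. Section 5 contains the classification, Section 6 the examples, and Section 7 the long-horizon limit. Section 8 concludes.

\section{The stochastic factor model and stationary robust forward performance processes}

Let $W$ be a $d$-dimensional Brownian motion on $(\Omega,\mathcal F,\PP)$ with its augmented filtration $(\mathcal F_t)$. The factor and the discounted wealth satisfy
\[
dV_t=\eta(V_t)dt+\kappa\,dW_t,\qquad dX_t=X_t\,\pi_t^{T}\big(\theta(V_t)dt+dW_t\big).
\]
Here $\theta$ is the market price of risk, and $\pi$ is the vector of proportions invested in the stocks, rescaled by their volatility. A \emph{portfolio} $\pi$ is a progressively measurable process with values in $\Pi\subset\R^d$. The set $\Pi$ may lie in a proper subspace, so the market may be incomplete. A \emph{scenario} $u$ is a progressively measurable process with values in $\Gamma\subset\R^d$. It defines a prior by $d\PP^u/d\PP|_{\mathcal F_t}=\mathcal E(\int_0^tu_s^TdW_s)$, with expectation $E^u$.

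\begin{assumption}\label{A}
(H1) $\theta:\R^d\to\R^d$ is bounded and $C_\theta$-Lipschitz.

(H2) $\kappa$ is a constant invertible matrix, $\eta$ is Lipschitz, and for some $C_\eta>0$ we have $(\eta(v)-\eta(v'))^T(v-v')\le-C_\eta|v-v'|^2$ for all $v,v'$.

(H3) $\Pi$ and $\Gamma$ are nonempty, compact and convex, and $0\in\Pi$.
\end{assumption}

Assumption \ref{A} holds throughout. The first definition below is that of \cite{LLL} with zero realization process.

\begin{definition}\label{fpp}
A progressively measurable random field $U(x,t)$, $x>0$, $t\ge0$, is a robust forward performance process if it is strictly increasing and strictly concave in $x$ and, for all $x>0$ and $s\ge t\ge0$,
\[
\esssup_\pi\essinf_u E^u[U(X_s,s)\,|\,\mathcal F_t,X_t=x]=U(x,t)\quad a.s.
\]
\end{definition}

\begin{definition}
Such a process is stationary with rates $(c,\mu)$ if it has the form \eqref{stat}, where the profile $\Phi$ is positive, strictly increasing and strictly concave in $x$, and $\ln\Phi(x,\cdot)$ is Lipschitz uniformly in $x$. It has indices $(\delta_-,\delta_+)$ if, for all $r>0$ and $v\in\R^d$,
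\[
\lim_{x\downarrow0}\frac{\Phi(rx,v)}{\Phi(x,v)}=r^{\delta_-},\qquad\lim_{x\uparrow\infty}\frac{\Phi(rx,v)}{\Phi(x,v)}=r^{\delta_+}.
\]
\end{definition}

The Lipschitz condition corresponds to the boundedness of $Z$ in the ergodic BSDE of \cite{LLL}. By the monotone density theorem, marginal utility is regularly varying with indices $\delta_\pm-1$. In this sense $1-\delta_-$ and $1-\delta_+$ are the relative risk aversions of the very poor and the very rich investor.

\subsection{A semigroup approach}

Fix $c>0$ and $\mu\in\R$. Put $Y_t=\ln X_t-ct$ and $\xi_t=(Y_t,V_t)$, with initial state $\xi=(y,v)$. Let $L_0=C_\theta\max_{\pi\in\Pi}|\pi|/C_\eta$, and fix any $L\ge L_0+1$. Let $\K$ be the set of functions $f(y,v)$ that are $L$-Lipschitz in $v$ and whose \emph{slopes}, meaning difference quotients in $y$, lie in $[0,1]$. In $\K$, pointwise convergence is locally uniform. Constants $C$ depend only on the market, $c$, $\mu$ and $L$, unless further dependence is indicated.

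For $f\in\K$ define
\[
J_t[\zeta]=e^{-\mu t}\inf_uE^u[\zeta],\qquad \T_tf(\xi)=\sup_\pi\ln J_t\big[e^{f(\xi_t)}\big].
\]
A portfolio is \emph{$\eps$-optimal} for $\T_tf(\xi)$ if it attains this supremum up to $\eps$. The functional $J_t$ is superadditive. The operator $\T_t$ preserves order, and commutes with translations in $y$ and with the addition of constants.

We use the following standard facts. The process $\essinf_uE^u[\zeta|\mathcal F_t]$ solves the BSDE with terminal value $\zeta$ and Lipschitz driver $\min_{u\in\Gamma}u^Tz$ \cite{EPQ}. The dynamic programming principle for BSDE payoffs (\cite{P}; see also \cite[Section 3]{BL}) then gives, for $t\le T$,
\begin{equation}\label{dpp}
\esssup_\pi\essinf_uE^u[e^{f(\xi_T)}|\mathcal F_t]=e^{\mu(T-t)+\T_{T-t}f(\xi_t)},\qquad \T_T=\T_t\T_{T-t}.
\end{equation}
The supremum is over the continuations of the portfolio after time $t$. The cited results apply to the Lipschitz payoffs $e^f\wedge n$, and \eqref{dpp} follows by monotone convergence. In particular, a portfolio that is $\eps$-optimal for $\T_Tf(\xi)$ is $\eps$-optimal for $\T_t(\T_{T-t}f)(\xi)$.

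We call $w\in\K$ a \emph{solution} if $\T_tw=w$ for all $t$. It is a \emph{subsolution} if $\T_tw\ge w$ for all $t$, and a \emph{supersolution} if $\T_tw\le w$ for all $t$. For a profile $\Phi$, the function $w(y,v)=\ln\Phi(e^y,v)$ belongs to $\K$ when $L$ is large. Since $V_t$ has full support for $t>0$, \eqref{dpp} shows that \emph{\eqref{stat} satisfies the identity in Definition \ref{fpp} if and only if $w$ is a solution}. The indices are $(\delta_-,\delta_+)$ if and only if $w(y+r,v)-w(y,v)\to\delta_\pm r$ as $y\to\pm\infty$.

\subsection{Basic estimates}

Let $\bar v_t$ solve $\bar v'=\eta(\bar v)$ with $\bar v_0=v$, and set
\[
N_t=|Y_t-y|+|V_t-\bar v_t|+|\eta(0)|/C_\eta .
\]
By (H2),
\begin{equation}\label{N}
|Y_t-y|+|V_t|\le e^{-C_\eta t}|v|+N_t .
\end{equation}
A \emph{tilt} at $(\xi,t)$ is a portfolio together with a probability $Q$ on $\mathcal F_t$ such that $dQ/d\PP^u$ is proportional to $e^{f(\xi_t)}$, for some scenario $u$ and some $f\in\K$. The choice $f=0$ gives $Q=\PP^u$.

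\begin{lemma}\label{basic}
Let $f,f_1,f_2,\ldots$ belong to $\K$.

(a) $\T_t$ maps $\K$ into itself. It preserves each of the following properties: being $L_0$-Lipschitz in $v$; having slopes in a given closed interval; and, for a given $b\in(0,1]$, the concavity of $x\mapsto\exp(f(\ln x,v)/b)$ for all $v$.

(b) For $t\le T$, $k\ge0$, $G\in\mathcal F_t$ and every tilt,
\[
E_Q[e^{kN_t}]\le C_{T,k},\qquad \PP(G)^2\le C_TQ(G).
\]
The first bound also holds under $\PP$. Consequently,
\begin{equation}\label{lyap}
E_Q\big[e^{k|Y_t-y|+|V_t|}\big]\le C_{T,k}\exp\big(e^{-C_\eta t}|v|\big).
\end{equation}

(c) For every $\eps>0$ there is a tilt, whose portfolio is $\eps$-optimal for $\T_tf_1(\xi)$, such that
\[
\T_tf_1(\xi)-\T_tf_2(\xi)\le E_Q[(f_1-f_2)(\xi_t)]+2\eps .
\]

(d) If $f_n\to f$, then $\ln J_t[e^{f_n(\xi_t)}]\to\ln J_t[e^{f(\xi_t)}]$, uniformly in $\pi$ and locally uniformly in $\xi$. In particular $\T_tf_n\to\T_tf$.

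(e) If $f_1-f_2\le ke^{|v|}$ with $k\ge0$, then $\T_tf_1-\T_tf_2\le Cke^{|v|}$ for all $t\ge0$.
\end{lemma}

\begin{proof}
(a) Use the same $\pi$ and $u$ from $(y,v)$ and from $(y,v')$. At time $t$ the factors differ by at most $e^{-C_\eta t}|v-v'|$, and the log-wealths by at most $L_0(1-e^{-C_\eta t})|v-v'|$. This gives the Lipschitz bounds. Slope bounds are preserved because $\T_t$ is monotone and commutes with translations and constants. For concavity, note that convex combinations of wealth processes are wealth processes, since $\Pi$ is convex. Moreover, $\zeta\mapsto\inf_u(E^u[\zeta^b])^{1/b}$ is concave and nondecreasing on positive random variables.

(b) By Gronwall's lemma, $|V_t-\bar v_t|\le C_T\sup_{s\le T}|W_s|$. As $\pi$ and $\theta$ are bounded, all exponential moments of $N_t$ under $\PP$ are bounded uniformly. Also $u$ is bounded and $|f(\xi_t)-f(y,\bar v_t)|\le LN_t$. Hence all positive and negative moments of $dQ/d\PP$ are bounded uniformly. Apply the Cauchy--Schwarz inequality and \eqref{N}.

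(c) For any $\pi$ and $u$, let $Q$ be the tilt by $f_1$. Jensen's inequality gives
\begin{equation}\label{jensen}
\ln E^u[e^{f_1(\xi_t)}]-\ln E^u[e^{f_2(\xi_t)}]\le E_Q[(f_1-f_2)(\xi_t)].
\end{equation}
Choose $\pi$ to be $\eps$-optimal for $f_1$. Then choose $u$ to minimize $\ln E^u[e^{f_2(\xi_t)}]$ up to $\eps$.

(d) This follows from \eqref{jensen} and (b).

(e) By \eqref{lyap}, $E_Q[e^{|V_1|}]\le\frac12e^{|v|}+C$. Iterating (c) gives $\T_nf_1-\T_nf_2\le k(2^{-n}e^{|v|}+2C)$. One more step of length at most $1$ finishes the proof.
\end{proof}

By (b), we can fix $R$ such that for $|v|>R$, all portfolios and all tilts at $(\xi,1)$,
\begin{equation}\label{R}
E_Q[e^{|V_1|}]\le e^{|v|}-1,\qquad \PP\big(|Y_1-y|+|V_1|\le|v|-1\big)\ge\tfrac12 .
\end{equation}

\begin{lemma}\label{local}
Let $f_i^j\in\K$ satisfy $\T_1f_i^{j+1}=f_i^j$ for $i=1,2$ and $j\ge0$. Put $h^j=f_1^j-f_2^j$. If $h^j\le M$ on $\{|v|\le R\}$ for all $j$, then $h^j\le M$ everywhere.
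\end{lemma}

\begin{proof}
We have $h^j\le M+2L|v|$, so $m=\sup_{j,y,v}(h^j-\sigma e^{|v|})$ is finite for $\sigma>0$. For $|v|>R$, Lemma \ref{basic}(c) and \eqref{R} give $h^j(\xi)-\sigma e^{|v|}\le m-\sigma$. The supremum is therefore approached in $\{|v|\le R\}$, and $m\le M$. Let $\sigma\downarrow0$.
\end{proof}

\section{Power robust forward performance processes}

The next result is of a known type; see \cite{FHT,HMR,LZ,LLL}. We prove it because we need it for every $C_\eta>0$ and with constants uniform in $\delta$.

\begin{proposition}\label{hom}
For $\delta\in[0,1]$, the limit
\[
\lambda(\delta)=\lim_{T\to\infty}\frac1T\ln\sup_\pi\inf_uE^u[X_T^\delta]
\]
exists, does not depend on the initial state, and is continuous in $\delta$. Put
\[
g(\delta)=\lambda(\delta)-c\delta-\mu .
\]
If $f=\delta y+\psi(v)\in\K$ and $\psi(0)=0$, then
\begin{equation}\label{growth}
|\T_tf(y,v)-\delta y-g(\delta)t|\le C+L|v|,\qquad t\ge0 .
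\end{equation}
There is an $L_0$-Lipschitz function $\varphi_\delta$ with $\varphi_\delta(0)=0$ such that $w_\delta=\delta y+\varphi_\delta(v)$ satisfies $\T_tw_\delta=w_\delta+g(\delta)t$. For every $f$ as above, $\T_tf-g(\delta)t-w_\delta$ converges to a constant as $t\to\infty$.
\end{proposition}

\begin{proof}
\emph{Step 1.} Write $\T_t(\delta y)=\delta y+\psi_t(v)$ and $a_t=\psi_t(0)$. Since $|\psi_s-a_s|\le Le^{|v|}$, Lemma \ref{basic}(e) gives $|a_{t+s}-a_t-a_s|\le C$. By Fekete's lemma, $a_t/t$ has a limit $g(\delta)$, and $|a_t-g(\delta)t|\le C$. This proves the existence of $\lambda(\delta)$. Each $a_t$ is continuous in $\delta$, hence so is $g$. Another application of (e) gives \eqref{growth}.

\emph{Step 2.} Let $f_1,f_2\in\K$ both have constant slope $\delta$. We claim that $h_t=\T_tf_1-\T_tf_2$, which depends only on $v$, converges to a constant. Let $M=\limsup_t\max_{|v|\le R}h_t(v)$, and choose $t_n\to\infty$ realizing this limit. By \eqref{growth} and the Arzel\`a--Ascoli theorem, we may assume that $\T_{t_n-j}f_i-g(\delta)t_n$ converges to some $f_i^j$ for every $j\ge0$.

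Lemma \ref{local} gives $h^j:=f_1^j-f_2^j\le M$, and $h^0$ attains the value $M$. Start $V$ at a point where it does. By Lemma \ref{basic}(c), there are tilts for which $E_Q[M-h^1(V_1)]$ is arbitrarily small. By (b), $h^1(V_1)=M$ a.s., so $h^1\equiv M$. Thus $|h_{t_n-1}-M|\le\eps_ne^{|v|}$ with $\eps_n\to0$, and (e) proves the claim.

\emph{Step 3.} By Step 2, $\psi_{t+s}-\psi_t$ converges to a constant as $t\to\infty$. By Step 1, this constant is $g(\delta)s$. Hence any limit point $\varphi_\delta$ of $\psi_t-a_t$ has the required properties. The last assertion is Step 2 with $f_2=w_\delta$.
\end{proof}

Whenever the ergodic BSDE of \cite{LLL} provides a power process, its constant is therefore $\lambda(\delta)$. Since $0\in\Pi$, we have $\lambda\ge0$. By Jensen's inequality, $\lambda(\delta)/\delta$ is nondecreasing. In particular, $\lambda$ is nondecreasing.

\section{A maximum principle}

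Let $\Xi^\pm(y,v)=\pm y-|v|$. The following notion takes the place of ellipticity.

\begin{definition}
Let $T\ge1$ and $p\in(0,\frac12]$. Put $t=T$ if $|v|\le R$, and $t=1$ otherwise. A function $w\in\K$ is $\pm$-mobile at $y$, with constants $(T,p)$, if for every $v$, every $p$-optimal portfolio for $\T_tw(y,v)$ satisfies
\begin{equation}\label{mob}
\PP\big(\Xi^\pm(\xi_t)\ge\Xi^\pm(\xi)+1\big)\ge p .
\end{equation}
\end{definition}

For $|v|>R$, inequality \eqref{mob} always holds, by \eqref{R}.

\begin{lemma}\label{left}
There are constants $(T,p)$ for which \eqref{mob} holds with the sign $-$ for all $\xi$ and all portfolios.
\end{lemma}

\begin{proof}
Let $\hat\PP$ have density $\mathcal E(-\int\theta(V)^TdW)$. Wealth is a $\hat\PP$-martingale, so $\hat E[e^{Y_T-y}]=e^{-cT}$. By dissipativity and the boundedness of $\theta$, we have $\hat E|V_T|\le C_1$ for all $T$ and $|v|\le R$. For large $T$, Markov's inequality shows that $\{|V_T|\le4C_1,\ Y_T-y\le-4C_1-1\}$ has $\hat\PP$-probability at least $\frac12$. Finally, $\hat\PP(G)^2\le C_T\PP(G)$ for all $G\in\mathcal F_T$.
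\end{proof}

If $h$ is a difference of two elements of $\K$ and $\sigma>0$, set
\[
h^\sigma(y)=\sup_{r,v}\big\{h(y+r,v)-\sigma(|r|+|v|)^2\big\}.
\]
The supremum can be restricted to $|r|+|v|\le2L/\sigma$, and
\begin{equation}\label{hs}
h(y,0)\le h^\sigma(y)\le h(y,0)+L^2/\sigma .
\end{equation}

\begin{lemma}\label{mp}
Let $w_1$ be a subsolution, $w_2$ a supersolution, and $h=w_1-w_2$. Let $\sigma>0$ and $\alpha\le y\le\beta$.

(i) We have
\[
h(y,v)\le\max\Big\{h^\sigma(\alpha),\ \sup_{y'\ge\beta,\,|v'|\le R}h(y',v')\Big\}+C\sigma e^{|v|}.
\]

(ii) If $w_1$ is $+$-mobile on $[\frac{\alpha+\beta}2,\beta]$ with constants $(T,p)$, then
\[
h(y,v)\le\max\{h^\sigma(\alpha),h^\sigma(\beta)\}+C_{T,p}\,\sigma e^{|v|}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a barrier.} By Lemma \ref{basic}(b), the events in \eqref{R} and \eqref{mob} that we use below have probability at least some $q>0$ under the relevant tilts. Fix $\gamma\ge1$ with $qe^\gamma\ge3$. In case (i), let
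\[
k(y)=\max\{e^{\gamma(\alpha-y)},e^{\gamma(\alpha-\beta)}\},\qquad \mathcal D=\{\alpha\le y\le\beta\}\cup\{y>\beta,\ |v|>R\}.
\]
In case (ii), let
\[
k(y)=\max\{e^{\gamma(\alpha-y)},e^{\gamma(y-\beta)}\},\qquad \mathcal D=\{\alpha\le y\le\beta\}.
\]
In both cases $k\le1$ on $\mathcal D$, and $\ln k$ is $\gamma$-Lipschitz.

Let $\xi\in\mathcal D$. If $k(y)=e^{\gamma(\alpha-y)}$, take the time $t$ and the event given by Lemma \ref{left}. Otherwise, in case (i) take $t=1$ and the event in \eqref{R}, and in case (ii) take the time and the event given by $+$-mobility. On the chosen event, $k(y)e^{-\gamma|v|}$ is multiplied by at least $e^\gamma$. Hence, for every tilt whose portfolio is $\eps$-optimal for $\T_tw_1(\xi)$ with $\eps$ small,
\[
E_Q\big[k(Y_t)e^{-\gamma|V_t|}\big]\ge3k(y)e^{-\gamma|v|}.
\]
Since $t\ge1$, \eqref{lyap} gives a constant $C_2$ such that
\[
E_Q\big[e^{2\gamma|Y_t-y|+|V_t|}\big]\le e^{|v|}+C_2e^{-\gamma|v|}.
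\]
Put $\eps_0=1/(2C_2)$ and $B=\eps_0(k+k^2)e^{|v|}-ke^{-\gamma|v|}$. As $k+k^2\le2k$ on $\mathcal D$, the last two inequalities give
\begin{equation}\label{barrier}
E_Q[B(\xi_t)]\le B(\xi)-k(y)e^{-\gamma|v|},\qquad\xi\in\mathcal D .
\end{equation}
The constants $\gamma$ and $\eps_0$ do not depend on $\alpha$ or $\beta$.

\emph{Step 2: comparison.} We may assume that the right-hand side of the assertion is finite. Let $H=h-(4\sigma/\eps_0)B$. Then $H$ is bounded above, and $H\to-\infty$ as $|v|\to\infty$, uniformly in $y$. Since $h\le\T_tw_1-\T_tw_2$, Lemma \ref{basic}(c) and \eqref{barrier} yield
\[
H(\xi)\le\sup H-(4\sigma/\eps_0)\,k(y)e^{-\gamma|v|},\qquad\xi\in\mathcal D .
\]
As $\inf k>0$, a maximizing sequence for $H$ eventually lies outside $\mathcal D$.

A point outside $\mathcal D$ is of one of two kinds. In case (i) it may have $y>\beta$ and $|v|\le R$, and then $B\ge-1$. Otherwise $k=e^{\gamma r}$, where $r$ is the distance from $y$ to $[\alpha,\beta]$, and
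\[
B\ge\frac{\eps_0}2e^{2\gamma r+|v|}-\frac1{2\eps_0}\ge\frac{\eps_0}4(r+|v|)^2-\frac1{2\eps_0}.
\]
So $\sup H$ is at most the stated maximum plus a constant times $\sigma$. It remains to note that $B\le2\eps_0e^{|v|}$ for $\alpha\le y\le\beta$.
\end{proof}

Letting $\alpha\to-\infty$, $\beta\to\infty$ and then $\sigma\downarrow0$ in (i), we obtain a comparison principle.

\begin{corollary}\label{cp}
Let $w_1$ be a subsolution and $w_2$ a supersolution. If $\limsup_{|y|\to\infty}(w_1-w_2)(y,v)\le0$ for every $v$, then $w_1\le w_2$.
\end{corollary}

\section{Non-homothetic robust forward performance processes}

\begin{theorem}\label{main}
Let Assumption \ref{A} hold, and let $c>0$, $\mu\in\R$ and $\delta_-,\delta_+\in(0,1)$. Put $a=\min(\delta_-,\delta_+)$ and $b=\max(\delta_-,\delta_+)$. A stationary robust forward performance process with rates $(c,\mu)$ and indices $(\delta_-,\delta_+)$ exists if and only if
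\begin{equation}\label{RH}
\lambda(\delta_-)=c\delta_-+\mu,\qquad\lambda(\delta_+)=c\delta_++\mu,
\end{equation}
and
\begin{equation}\label{OL}
(\delta_--\delta_+)\big(\lambda(\delta)-c\delta-\mu\big)>0\quad\text{for all }\delta\in(a,b).
\end{equation}
In that case the profile is unique up to the changes $\Phi(x,v)\to A\Phi(Bx,v)$ with $A,B>0$. Its elasticity in $x$ lies in $[a,b]$, and $\Phi^{1/b}$ is concave in $x$. If $\delta_-=\delta_+$, the process is a multiple of \eqref{power}.
\end{theorem}

\begin{remark}\label{speed}
For $\delta_-\ne\delta_+$, condition \eqref{RH} determines the rates, and
\[
c=\frac{\lambda(\delta_+)-\lambda(\delta_-)}{\delta_+-\delta_-}\ge\frac{\lambda(b)}b\ge0 .
\]
The proof that \eqref{RH} is necessary does not use the sign of $c$. So, for distinct indices, the restriction $c>0$ excludes only the case where $\lambda$ vanishes on $[0,b]$. In particular, \eqref{RH} and \eqref{OL} imply $c>0$ when $\delta_-\ne\delta_+$.
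\end{remark}

We prove the theorem in the next three subsections. We write $\nu=\mathrm{sgn}(\delta_--\delta_+)$, so that \eqref{OL} reads $\nu g>0$ on $(a,b)$. A \emph{local limit} of $w$ at $\pm\infty$ is a limit of $w(y_n+\cdot,\cdot)-w(y_n,0)$ along some sequence $y_n\to\pm\infty$. Every such sequence has a subsequence along which the limit exists. By Lemma \ref{basic}(d), local limits of solutions are solutions.

\subsection{Necessity}

Let $w$ be a solution with indices $(\delta_-,\delta_+)$. Each local limit at $\pm\infty$ is a solution of the form $\delta_\pm y+\psi(v)$ with $\psi(0)=0$. Proposition \ref{hom} gives $g(\delta_\pm)=0$, which is \eqref{RH}, and $\psi=\varphi_{\delta_\pm}$. Thus
\begin{equation}\label{ends}
w(y+\cdot,\cdot)-w(y,0)\to w_{\delta_\pm}\quad\text{as }y\to\pm\infty .
\end{equation}
Corollary \ref{cp}, applied to translates of $w$, gives $ar\le w(y+r,v)-w(y,v)\le br$ for $r\ge0$. If $a=b$, it follows that $w-w_a$ is constant. Conversely, $w_a$ is a solution when $g(a)=0$. This proves the theorem for $a=b$, and from now on $a<b$.

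Let $\delta\in(a,b)$. Then $\nu(w-w_\delta)\to-\infty$ as $|y|\to\infty$. Suppose that $\nu=1$ and $g(\delta)\le0$. Then $w_\delta-A$ is a supersolution for every constant $A$. Corollary \ref{cp} gives $w\le w_\delta-A$ for every $A$, which is absurd. If $\nu=-1$ and $g(\delta)\ge0$, we get $w_\delta+A\le w$ for every $A$ in the same way. This proves \eqref{OL}.

\subsection{Existence}

Assume \eqref{RH} and \eqref{OL}. Let $\C$ be the set of $f\in\K$ with slopes in $[a,b]$ for which $x\mapsto\exp(f(\ln x,v)/b)$ is concave for every $v$. It is stable under $\T_t$, translations in $y$, addition of constants, pointwise limits and finite-valued infima.

Call $f$ an \emph{$\eps$-subsolution} if $\T_sf\ge f-\eps s$ for all $s$, and an \emph{$\eps$-supersolution} if $\T_sf\le f+\eps s$ for all $s$. If $\nu=1$, put $f_0=\min(w_a,w_b)$, which is a supersolution in $\C$. If $\nu=-1$, put $f_0=\max(w_a,w_b)$, which is a subsolution.

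\medskip\noindent\emph{Step 1: a slowly varying profile.} For $r\neq0$ of sign $-\nu$ with $|r|\le1$, let
\[
\psi(y)=\frac1r\ln(e^{ray}+e^{rby}),\qquad f(y,v)=\psi(y)-\nu L|v| .
\]
Then $\psi'\in(a,b)$, $\psi''=r(\psi'-a)(b-\psi')$ and $\nu(f-f_0)\le0$. The function $\exp(\psi(\ln x)/b)$ is concave exactly when $\psi''\le\psi'(b-\psi')/b$, so $f\in\C$.

Fix $y_0$ and let $\delta=\psi'(y_0)$. The function $f$ differs from $\psi(y_0)+\delta(y-y_0)-\nu L|v|$ by at most $|r|(y-y_0)^2$. By Lemma \ref{basic}(b),(c) and \eqref{growth},
\[
|\T_Tf(y_0,0)-\psi(y_0)-g(\delta)T|\le C+|r|C_T ,
\]
where $C$ does not depend on $T$. Given $\eps>0$, take $T=(C+1)/\eps$, and then take $|r|C_T\le1$. Since $\nu g(\delta)\ge0$ and $\T_Tf$ is $L$-Lipschitz in $v$, we obtain
\begin{equation}\label{slow}
\nu(\T_Tf-f)\ge-\eps T .
\end{equation}

\medskip\noindent\emph{Step 2: approximate solutions.} We construct $f^\eps\in\C$ such that
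\begin{equation}\label{approx}
\nu(f^\eps-f_0)\le0,\qquad|\T_sf^\eps-f^\eps|\le\eps s\quad\text{for all }s\ge0 .
\end{equation}

Let $\nu=1$, and put $F_t=\T_tf+\eps t$. By \eqref{slow}, $F_{t+T}\ge F_t$. Hence $\tilde f=\sup_{0\le t\le T}F_t$ satisfies
\[
\T_s\tilde f+\eps s\ge\sup_{s\le t\le s+T}F_t\ge\tilde f .
\]
So $\tilde f-\eps T$ is an $\eps$-subsolution below $f_0$. Let $f^\eps$ be the supremum of all $\eps$-subsolutions in $\K$ that lie below $f_0$. It belongs to this family, and so does $\T_sf^\eps$. Hence $\T_sf^\eps\le f^\eps$, which gives \eqref{approx}.

To see that $f^\eps\in\C$, let $\hat f$ be the smallest element of $\C$ above $f^\eps$. Then $\hat f\le f_0$. The function $\T_s\hat f+\eps s$ is in $\C$ and lies above $f^\eps$, hence above $\hat f$. So $\hat f$ is an $\eps$-subsolution, and $\hat f=f^\eps$.

Let $\nu=-1$. In the same way, $\inf_{0\le t\le T}(\T_tf-\eps t)+\eps T$ is an $\eps$-supersolution in $\C$ above $f_0$. Let $f^\eps$ be the infimum of all such functions. Both $f^\eps$ and $\T_sf^\eps$ belong to this family. Hence $\T_sf^\eps\ge f^\eps$, and \eqref{approx} follows.

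\medskip\noindent\emph{Step 3: centring.} Let $\bar\delta=(a+b)/2$. By \eqref{approx}, $\nu(f^\eps(y,0)-\bar\delta y)\to-\infty$ as $|y|\to\infty$. Let $y_\eps$ be a point where this function is maximal. Along a sequence $\eps\downarrow0$, the functions $f^\eps(y_\eps+\cdot,\cdot)-f^\eps(y_\eps,0)$ converge to some $w\in\C$. By \eqref{approx} and Lemma \ref{basic}(d), $w$ is a solution. Put
\[
e_\delta(y)=\nu\big(w(y,0)-\delta y\big),\qquad\delta\in(a,b).
\]
These functions are $1$-Lipschitz, $e_\delta(0)=0$, and $e_{\bar\delta}\le0$. It remains to identify the indices of $w$.

\medskip\noindent\emph{Step 4: average slopes in the tails.} Let $I\subset(a,b)$ be a compact interval containing $\bar\delta$. We claim that there is $\ell>0$ such that, for all $\delta\in I$ and $y\in\R$,
\begin{equation}\label{descent}
e_\delta(y')\le e_\delta(y)-1\quad\text{for some $y'$ with }|y'-y|\le\ell .
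\end{equation}
If this fails at $(\delta,y)$, then for all $(y',v)$,
\[
\nu\big(w(y',v)-w(y,0)-\delta(y'-y)\big)\ge-L|v|-1-(|y'-y|-\ell)^+ .
\]
Apply $\T_T$ at $(y,0)$. Lemma \ref{basic}(b),(c) and \eqref{growth} give $0\ge\nu g(\delta)T-C-C_T/\ell$. Since $\min_I\nu g>0$, this is false once $T$ and then $\ell$ are large. This proves the claim.

Fix $y\ge0$. Iterating \eqref{descent} gives points $y_0=y,y_1,\dots$ with $|y_{j+1}-y_j|\le\ell$ and $e_\delta(y_j)\le e_\delta(y)-j$. Suppose that $e_\delta(z)>e_\delta(y)+\ell$ for some $z>y$. Then no $y_j$ lies within distance $\ell$ of $z$, so $y_j\to-\infty$. The first $j$ with $y_j\le0$ satisfies $j\ge y/\ell$ and $|y_j|\le\ell$. Therefore, for each $y\ge0$,
\begin{equation}\label{alt}
\text{either}\quad\sup_{z\ge y}e_\delta(z)\le e_\delta(y)+\ell\quad\text{or}\quad e_\delta(y)\ge y/\ell-\ell .
\end{equation}

Let $m(\delta)=\limsup_{y\to\infty}e_\delta(y)/y$. This is a nonconstant affine function of $\delta$, and $m(\bar\delta)\le0$. If $m(\delta)>0$ for some $\delta\in I$, the first alternative in \eqref{alt} never holds, so $m(\delta)\ge1/\ell$. By continuity, $m\le0$ on $I$. Since $I$ is arbitrary, $m\le0$ on $(a,b)$, and so $m<0$ there. Consequently, the first alternative holds for all large $y$.

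The same argument applies on the negative half-line. Since the slopes of $w$ lie in $[a,b]$, we conclude that for each $\delta\in(a,b)$ there is $\ell$ with
\[
|w(z,0)-w(y,0)-\delta_\pm(z-y)|\le|\delta-\delta_\pm|\,|z-y|+\ell
\]
whenever $\pm y$ and $\pm z$ are large. We may take $\delta$ as close to $\delta_\pm$ as we wish. Hence every local limit $\tilde w$ of $w$ at $\pm\infty$ satisfies
\begin{equation}\label{mean}
\tilde w(y,0)=\delta_\pm y+o(|y|)\quad\text{as }|y|\to\infty .
\end{equation}

\medskip\noindent\emph{Step 5: regular variation.} Fix a sign, and let
\[
h(y,v)=|w(y+1,v)-w(y,v)-\delta_\pm|,\qquad M=\limsup_{y\to\pm\infty}\max_{|v|\le R}h(y,v).
\]
Because $\delta_\pm$ is an endpoint of $[a,b]$, the expression inside the absolute value has constant sign. So $h$ is a difference of two solutions. For a local limit $\tilde w$ at $\pm\infty$, define $\tilde h$ in the same way. By Lemma \ref{local}, $\tilde h\le M$ everywhere.

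Suppose that $M>0$. Choose a local limit with $\tilde h(0,v_0)=M$ for some $|v_0|\le R$. Let $\xi$ be any point of the closed set $\mathcal M=\{\tilde h=M\}$. By Lemmas \ref{left} and \ref{basic}(b), there are constants $R_1,q>0$, independent of $\xi$, with the following property. Under every tilt, and at the time $t$ of Lemma \ref{left}, the state $\xi_t$ lies with probability at least $q$ in the compact set
\[
\big\{\xi':\ \Xi^-(\xi')\ge\Xi^-(\xi)+1,\ \ |y'-y|\le R_1,\ \ |v'|\le e^{-C_\eta}|v|+R_1\big\}.
\]
By Lemma \ref{basic}(c), $E_Q[M-\tilde h(\xi_t)]$ can be made arbitrarily small. So this compact set meets $\mathcal M$.

Iterating, we find points $(y_j,v_j)\in\mathcal M$ with $y_j\to-\infty$, $|y_{j+1}-y_j|\le R_1$, and $|v_j|\le R_2$ for some constant $R_2$. Since $\tilde h$ is nonnegative and Lipschitz,
\[
\liminf_{n\to\infty}\frac1n\int_{-n}^0\int_{|v|\le R_2+1}\tilde h(y,v)\,dv\,dy>0 .
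\]
On the other hand, \eqref{mean} gives, locally uniformly in $v$,
\[
\int_{-n}^0\tilde h(y,v)\,dy=\Big|\int_0^1\big(\tilde w(y,v)-\tilde w(y-n,v)-\delta_\pm n\big)dy\Big|=o(n).
\]
This contradiction shows that $M=0$. Hence every local limit at $\pm\infty$ has $\tilde h=0$. Its slopes lie in $[a,b]$, so they all equal $\delta_\pm$. Thus $w$ has indices $(\delta_-,\delta_+)$.

Finally, let $\Phi(x,v)=e^{w(\ln x,v)}$. It is strictly increasing in $x$ because $a>0$. It is then strictly concave, because $\Phi^{1/b}$ is concave and $b<1$. This proves existence.

\subsection{Uniqueness}

We first show that the optimal wealth of a rich investor can gain on the benchmark.

\begin{lemma}\label{right}
Let $w$ be a solution with indices $\delta_-\ne\delta_+$. There are constants $(T,p)$ with which $w$ is $+$-mobile at all sufficiently large $y$.
\end{lemma}

\begin{proof}
Write $\delta=\delta_+$, $\varphi=\varphi_\delta$ and $\bar\delta=(a+b)/2$. Fix $T\ge1$, and suppose that the assertion fails for this $T$ and every $p$. Then there are $y_n\to\infty$, $|v_n|\le R$, and $\frac1n$-optimal portfolios for $\T_Tw(y_n,v_n)$, such that
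\[
\PP(G_n)\to0,\qquad\text{where } G_n=\{Z_n\ge e^{1+|V_T|}\},\quad Z_n=e^{Y_T-y_n}.
\]
Here $V$ starts from $v_n$. By \eqref{ends} and Lemma \ref{basic}(d),
\begin{equation}\label{nearopt}
J_T\big[Z_n^\delta e^{\varphi(V_T)}\big]=e^{\varphi(v_n)}+o(1).
\end{equation}
The random variables below have all moments bounded uniformly in $n$. Their integrals over $G_n$ therefore tend to zero, uniformly in the scenario. The constants $C$ below do not depend on $T$.

\emph{Case $\nu=-1$.} Here $\bar\delta<\delta$ and $g(\bar\delta)<0$. Outside $G_n$ we have $Z_n^\delta e^{\varphi(V_T)}\le Z_n^{\bar\delta}e^{1+L|V_T|}$. By \eqref{nearopt} and \eqref{growth}, $e^{-LR}\le Ce^{g(\bar\delta)T}$. This is false for large $T$.

\emph{Case $\nu=1$.} Here $\bar\delta>\delta$ and $g(\bar\delta)>0$. We show that a small side investment in a bolder portfolio would contradict near-optimality. By \eqref{growth}, some portfolio started from $(0,v_n)$ has a terminal value $Z_n'=e^{Y_T}$ with
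\[
J_T\big[(Z_n')^{\bar\delta}e^{-1-L|V_T|}\big]\ge C^{-1}e^{g(\bar\delta)T}.
\]
For $s\in(0,1)$, the payoff $Z_n+sZ'_n$ is attainable from capital $1+s$. Since $w_\delta$ is a solution,
\[
J_T\big[(Z_n+sZ_n')^\delta e^{\varphi(V_T)}\big]\le(1+s)^\delta e^{\varphi(v_n)}\le(1+\delta s)e^{\varphi(v_n)}.
\]
For $z\ge0$ we have $(1+sz)^\delta\ge1+\delta sz-s^2z^2$ and $z\ge z^{\bar\delta}-1$. With $z=Z_n'/Z_n$, these give
\begin{align*}
(Z_n+sZ_n')^\delta e^{\varphi(V_T)}\ge{}&(1-\delta s)Z_n^\delta e^{\varphi(V_T)}+\delta s\,(Z_n')^{\bar\delta}e^{-1-L|V_T|}1_{G_n^c}\\
&-s^2Z_n^{\delta-2}(Z_n')^2e^{\varphi(V_T)}.
\end{align*}
Apply the superadditive functional $J_T$, use \eqref{nearopt}, and let $n\to\infty$. We get
\[
2\delta s\,e^{LR}\ge\delta s\,C^{-1}e^{g(\bar\delta)T}-C_Ts^2 .
\]
Dividing by $s$ and letting $s\downarrow0$ gives $e^{g(\bar\delta)T}\le2Ce^{LR}$. This is false for large $T$.
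\end{proof}

Now let $w_1,w_2$ be two solutions with indices $(\delta_-,\delta_+)$, and take $L$ large enough for both. Put $D(y)=w_1(y,0)-w_2(y,0)$ and
\[
h_A(y,v)=w_1(y,v)-w_2(y+A,v),\qquad A\in\R .
\]
By \eqref{ends}, for fixed $A$ and $\sigma$, and locally uniformly in $v$,
\begin{equation}\label{flat}
h_A(y,v)-D(y)\to-\delta_\pm A,\qquad h_A^\sigma(y)-D(y)\to-\delta_\pm A\qquad\text{as }y\to\pm\infty .
\end{equation}
Also $w_i(y,0)=\delta_\pm y+o(|y|)$ as $y\to\pm\infty$.

\medskip\noindent\emph{Step 1: $D$ has a finite limit at $+\infty$.} Take $A$ of sign $\nu$, and put $\alpha=\min(0,-A)$ and $y_1=\max(0,-A)$. Then
\[
h_A(y_1,0)-h_A(\alpha,0)=(b-a)|A|+o(|A|).
\]
Let $C_*$ be the constant of Lemma \ref{mp}(ii) for the mobility constants of $w_1$. It does not depend on $A$. Fix $\sigma>0$. By \eqref{hs}, we can choose $A$ so that $h_A(y_1,0)>h_A^\sigma(\alpha)+C_*\sigma$. For large $\beta$, Lemma \ref{mp}(ii) applies by Lemma \ref{right}, and the maximum there must be attained by its second entry. Thus
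\[
\sup_{\alpha\le y\le\beta}h_A(y,0)\le h_A^\sigma(\beta)+C_*\sigma .
\]
Let $\beta\to\infty$ and use \eqref{flat}. We find that $\liminf_{+\infty}D>-\infty$ and $\limsup_{+\infty}D\le\liminf_{+\infty}D+C_*\sigma$. As $\sigma$ is arbitrary, $D$ has a limit $D_+\in(-\infty,\infty]$. Exchanging $w_1$ and $w_2$ shows that $D_+$ is finite.

\medskip\noindent\emph{Step 2: $D$ has a finite limit at $-\infty$.} Now take $A$ of sign $-\nu$, and put $y_1=\min(0,-A)$. Then
\[
h_A(y_1,0)-(D_+-\delta_+A)=(b-a)|A|+o(|A|).
\]
Fix $A$ so that this quantity exceeds $1$. Apply Lemma \ref{mp}(i) with $C\sigma<1$ and $\alpha\le y_1$, and let $\beta\to\infty$. The second entry of the maximum tends to $D_+-\delta_+A$. Hence
\[
\sup_{y\ge\alpha}h_A(y,0)\le h_A^\sigma(\alpha)+C\sigma .
\]
Letting $\alpha\to-\infty$, we conclude as in Step 1 that $D$ has a finite limit $D_-$ at $-\infty$.

\medskip\noindent\emph{Step 3.} Since $\delta_-\ne\delta_+$, there are constants $A$ and $A'$ with $D_\pm=\delta_\pm A+A'$. By \eqref{flat}, $h_A\to A'$ as $|y|\to\infty$. Corollary \ref{cp}, applied in both directions, gives $w_1(y,v)=w_2(y+A,v)+A'$. This completes the proof of Theorem \ref{main}.

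\section{Examples}

\begin{corollary}\label{irra}
There is a stationary robust forward performance process with $c>0$ and indices $1>\delta_->\delta_+>0$ if and only if $\lambda$ is not convex on $(0,1)$.
\end{corollary}

\begin{proof}
If $\delta_->\delta_+$, conditions \eqref{RH} and \eqref{OL} contradict convexity. Conversely, suppose that $\lambda$ exceeds one of its chords at a point between the chord's endpoints. Let $(\delta_+,\delta_-)$ be the largest interval around that point on which it does so. Then \eqref{RH} and \eqref{OL} hold, and $c>0$ by Remark \ref{speed}.
\end{proof}

In both examples we use the following consequence of Girsanov's theorem:
\begin{equation}\label{gir}
E^u[X_T^\delta]=x^\delta E^{u+\delta\pi}\Big[\exp\int_0^T\Big(\delta\pi_t^T(\theta(V_t)+u_t)-\tfrac12\delta(1-\delta)|\pi_t|^2\Big)dt\Big].
\end{equation}

\subsection{No ambiguity, or a constant market price of risk}

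Suppose that $\Gamma$ is a singleton. The map $\delta\mapsto\ln E^u[X_T^\delta]$ is convex, and suprema and limits preserve convexity. So $\lambda$ is convex.

Suppose instead that $\theta$ is constant. The integrand in \eqref{gir} has a saddle point in $\Pi\times\Gamma$, so
\[
\lambda(\delta)=\max_{\pi\in\Pi}\Big\{\delta\min_{u\in\Gamma}\pi^T(\theta+u)-\tfrac12\delta(1-\delta)|\pi|^2\Big\}.
\]
This is again convex.

In both cases, a process with distinct indices and $c>0$ exists exactly when $\delta_-<\delta_+$ and $\lambda$ is not affine on $[\delta_-,\delta_+]$.

\subsection{Ambiguity about the factor}

Take $d=3$, with two stocks of unit volatility driven by $W^1$ and $W^2$. Let
\[
\kappa=I,\qquad\eta(v)=-v/4,\qquad\Pi=[0,2]\times[0,1]\times\{0\},\qquad\Gamma=\{(0,0)\}\times[-2,2],
\]
\[
\theta(v)=\big(\chi(1-v_3),\ \tfrac54\chi(1+v_3),\ 0\big)^T,\qquad\chi(r)=\min(r^+,1).
\]
When $v_3\le-1$, only the first stock earns a premium, and it can be leveraged. When $v_3\ge1$, only the second does. Its premium is higher, but it cannot be leveraged. Only the drift of $V^3$ is ambiguous.

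\begin{proposition}
In this market $\lambda$ is not convex. There is a stationary robust forward performance process with indices $\frac25\le\delta_+<\frac12<\delta_-\le\frac35$.
\end{proposition}

\begin{proof}
Here $\pi^Tu=0$. Let $F_\delta(v_3)=\max_{\pi\in\Pi}\{\delta\pi^T\theta(v)-\frac12\delta(1-\delta)|\pi|^2\}$. It is a sum of one nonnegative term for each stock, and each term is nondecreasing in the premium of that stock. At full premium the terms are:
\[
\begin{array}{c|ccc}
\delta&2/5&1/2&3/5\\\hline
\text{first stock}&1/3&1/2&0.72\\
\text{second stock}&0.38&1/2&0.63
\end{array}
\]
At every $v$ at least one stock has its full premium, so $F_{1/2}\ge\frac12$. Using the pointwise maximizer in \eqref{gir} gives $\lambda(\frac12)\ge\frac12$.

Next, $F_{2/5}(r)\le\frac13+\frac34 1_{\{r>-1\}}$. Take $u=(0,0,-2)^T$. For every portfolio, the generator of $V^3$ under $\PP^{u+\delta\pi}$ is $\mathcal L=\frac12\partial_r^2-(2+r/4)\partial_r$. For $\psi(r)=1+e^{2(r+1)}$ we have
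\[
\mathcal L\psi=-(2+r/2)e^{2(r+1)} .
\]
This is at most $-\frac34\psi$ for $r\ge-1$, and at most $e^{-7}/4<10^{-3}\psi$ for $r\le-1$. Therefore $\mathcal L\psi+F_{2/5}\psi\le(\frac13+10^{-3})\psi$. As $\psi\ge1$, It\^o's formula and \eqref{gir} give $\lambda(\frac25)\le\frac13+10^{-3}$.

The mirror argument, with $u=(0,0,2)^T$, gives $\lambda(\frac35)\le0.631$. Hence
\[
\tfrac12\big(\lambda(\tfrac25)+\lambda(\tfrac35)\big)<0.483<\lambda(\tfrac12).
\]
The proof of Corollary \ref{irra} now provides the indices.
\end{proof}

The reason for the non-convexity is that investors with different risk aversions fear different scenarios. The more risk-averse investor fears low values of $V^3$, while the less risk-averse one fears high values.

\section{Connection with classical robust utility maximization}

Throughout this section, $\Phi$ is a profile given by Theorem \ref{main}, and $w(y,v)=\ln\Phi(e^y,v)$. We first show that one portfolio is optimal for all horizons.

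\begin{proposition}\label{opt}
For each initial state $\xi$ there is a portfolio $\pi^*$, unique up to null sets, that is optimal for $\T_tw(\xi)$ for every $t$. If $\pi^n$ is $\eps_n$-optimal for $\T_tw(\xi)$ and $\eps_n\to0$, then $E\int_0^t|\pi^n_s-\pi^*_s|^2ds\to0$.
\end{proposition}

\begin{proof}
Let $X^n$ be the wealth generated by $\pi^n$, and put $Z_n=e^{-ct}X_t^n$ and
\[
\Delta_{nm}=\Phi\big(\tfrac12(Z_n+Z_m),V_t\big)-\tfrac12\Phi(Z_n,V_t)-\tfrac12\Phi(Z_m,V_t)\ge0 .
\]
The midpoint is attainable and $J_t$ is superadditive, so $J_t[\Delta_{nm}]\to0$. By Lemma \ref{basic}(b), $\Delta_{nm}\to0$ in probability. The pairs $(\ln Z_n,V_t)$ are tight, and $\Phi$ is continuous and strictly concave in $x$. Hence $Z_n-Z_m\to0$ in probability. By the moment bounds, it also tends to zero in $L^2(\hat\PP)$, with $\hat\PP$ as in Lemma \ref{left}.

Under $\hat\PP$, the process $X^n$ is a martingale with integrand $X^n\pi^n$. So $X^n$ and $X^n\pi^n$ are Cauchy in $L^2(ds\otimes d\hat\PP)$. Since $1/X^n$ has bounded moments and $\Pi$ is bounded, $\pi^n$ is Cauchy in $L^2(ds\otimes d\PP)$. Its limit is optimal. Interlacing two maximizing sequences shows that the optimizer is unique. By \eqref{dpp}, the optimizers for different horizons agree.
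\end{proof}

\begin{theorem}\label{turnpike}
Let $U_0$ be a positive utility function with elasticity in $[a,b]$. Assume that $U_0(x)/\Phi(x,0)$ has finite positive limits as $x\downarrow0$ and as $x\uparrow\infty$. Then there are $A,B>0$ such that, for all initial states $(x,v)$,
\[
\lim_{T\to\infty}e^{-\mu T}\sup_\pi\inf_uE^u\big[U_0(X_Te^{-cT})\big]=A\Phi(Bx,v).
\]
Suppose that $\pi^T$ attains this supremum up to a factor tending to $1$. Let $\pi^*$ be the optimal portfolio of the profile $A\Phi(B\,\cdot,\cdot)$. Then $E\int_0^t|\pi^T_s-\pi^*_s|^2ds\to0$ for every $t$.
\end{theorem}

\begin{proof}
Let $f(y,v)=\ln U_0(e^y)$ and $f_t=\T_tf$. If $a=b$, the convergence of $f_t$ follows from Proposition \ref{hom}, and only Step 3 is needed. In Steps 1 and 2 we assume $a<b$.

\emph{Step 1.} By the assumption on $U_0$, \eqref{ends} and Lemma \ref{basic}(d), there are constants $k_\pm$ such that, for each $t$,
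\[
\lim_{y\to\pm\infty}(f_t-w)(y,v)=k_\pm+\big(\T_t(\delta_\pm y)-w_{\delta_\pm}\big)(0,v).
\]
By Proposition \ref{hom}, the right-hand sides tend to constants as $t\to\infty$. After translating $w$ in $y$ and adding a constant to it, we may assume that both constants are zero. Recall that $f_t-w$ is $2L$-Lipschitz in $v$. Given $\eps>0$, we can therefore choose $t_0$ and then $y_\eps>0$ such that $|f_{t_0}-w|\le\eps e^{|v|}$ for $|y|\ge y_\eps$.

\emph{Step 2.} Let $\delta\in\{a,b\}$. Put $r=2y_\eps$ if $\delta=a$, and $r=-2y_\eps$ if $\delta=b$. Define $\tau F=F(\cdot+r,\cdot)-\delta r$. Then $\tau F\ge F$ for every $F$ with slopes in $[a,b]$. For each $y$, at least one of $|y|$ and $|y+r|$ is at least $y_\eps$. In either case we get $f_{t_0}\le\tau w+\eps e^{|v|}$. Similarly, $f_{t_0}\ge\tau^{-1}w-\eps e^{|v|}$. By Lemma \ref{basic}(e),
\[
\tau^{-1}w-C\eps e^{|v|}\le f_t\le\tau w+C\eps e^{|v|},\qquad t\ge t_0 .
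\]
For $\delta=\delta_\pm$, both $\tau w-w$ and $\tau^{-1}w-w$ tend to zero as $y\to\pm\infty$.

Let $f^*=\limsup_tf_t$ and $f_*=\liminf_tf_t$. Since $\eps$ is arbitrary, $f^*-w$ and $f_*-w$ tend to zero as $|y|\to\infty$. By monotonicity and Lemma \ref{basic}(d), $f^*$ is a subsolution and $f_*$ is a supersolution. Corollary \ref{cp} gives $f^*\le w\le f_*$, so $f_t\to w$.

\emph{Step 3.} By \eqref{dpp}, $\pi^T$ is $o(1)$-optimal for $\T_tf_{T-t}(\xi)$. By Lemma \ref{basic}(d), it is then $o(1)$-optimal for $\T_tw(\xi)$, where $w=\lim_Tf_T$. Proposition \ref{opt} completes the proof.
\end{proof}

For $U_0(x)=x^\delta$, the benchmark does not affect the optimizers. So, for compact $\Pi$, the classical robust optimal portfolios converge on every bounded time interval to the optimal portfolio of \eqref{power}. This gives a positive answer, in this form, to the question raised in Section 6 of \cite{LLL}.

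\section{Conclusion}

The growth rates of the power robust forward processes determine all stationary robust forward processes with a growing benchmark and indices in $(0,1)$. The non-homothetic ones correspond to the chords that meet the graph of $\lambda$ only at their endpoints. The side on which the graph lies decides whether the rich or the poor investor is the more risk averse. The rich can be the more risk averse only when ambiguity and a stochastic market price of risk are both present.

The proofs use the compactness of $\Pi$, and the classification assumes stationarity and regular variation. Unbounded constraint sets, nonzero realization processes and non-stationary robust forward processes are not treated here.

\end{document}
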